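# Two Inequalities Suffice for Policy Gradient Convergence in Imperfect-Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalogiannis and Farina (2025) showed that three alternating regularized policy gradient methods (direct, softmax and natural) reach an $\epsilon$-Nash equilibrium of a zero-sum extensive-form game in the last iterate, with polynomially many iterations and samples. We give a short, self-contained proof. Changing a policy one information set at a time yields a first-order lower bound on the regularized loss. This bound and the descent lemma show that every round lowers a potential by a fixed multiple of the duality gap, up to sampling error. The argument needs no sequence-form convexity, no Łojasiewicz-type conditions and no differentiability of the best-response value. It gives $\tilde O(\epsilon^{-11})$, $\tilde O(\epsilon^{-17})$ and $\tilde O(\epsilon^{-23})$ iterations, where the original theorems state $\epsilon^{-12}$, $\epsilon^{-18}$ and $\epsilon^{-36}$. It also removes the need for regularization weights that are exponential in the depth of the tree.

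## 1 Introduction

Self-play with policy gradients is a common way to train agents for games with hidden information. It needs only sampled episodes, and its output is the policy held when training stops. Kalogiannis and Farina (2025), henceforth KF, gave this practice a polynomial guarantee in two-player zero-sum extensive-form games (EFGs). Their algorithms are simple, but their analysis passes through a long chain of results from nonsmooth optimization. This leads us to ask:

> *Does the guarantee follow directly from perfect recall and the descent lemma?* (♦)

Two difficulties account for most of the existing proof.

**Nonconvexity in the policy.** A player's loss is not convex in its parameters. KF establish strong convexity in the sequence form and transport it back as a proximal Polyak-Łojasiewicz (pPŁ) condition. We stay in parameter space and write down a feasible descent direction.

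**A moving best response.** Each update of one player changes the other's problem. The usual remedy is to prove that the best-response value is smooth and gradient dominated. We use a single mixed second difference of the objective.

### 1.1 Contributions

The answer to (♦) is yes. We provide:

- one proof for all three methods (Theorems 3.1 to 3.3), which recovers KF's Theorems H.1 to H.3 with smaller iteration exponents;
- guarantees for any regularization weights of size at least 1, so that unit weights remove KF's factor exponential in the depth.

A supplementary result, which the main proof does not use, treats players who omit the opponent's regularizer from their estimates (Proposition 3.1).

### 1.2 Overview of Techniques

**The first inequality.** Replace a policy by another one, an information set at a time, starting from the root. Each replacement changes the loss by a rescaled partial derivative plus a positive quadratic term. Summing gives the inequality that defines strong convexity, except that $x'-x$ is replaced by an explicit feasible direction $u$. Comparing a gradient step with a short move along $u$ shows that the step removes a fixed fraction of the player's suboptimality.

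**The second inequality.** Let $P$ be the objective plus twice the maximizer's suboptimality, shifted to be nonnegative. A step of the minimizer can raise that suboptimality. If the step is short, the progress of the two players pays for the increase, and

$$P_{t+1}\le P_t-\theta\cdot(\text{duality gap at time }t)+\text{sampling error}.$$

Since $P$ is at most twice the gap, $P_t$ decays geometrically down to the noise level. The same inequality then bounds the gap of each individual iterate.

### 1.3 Comparison to Related Work

The theorem, the algorithms and the exploration scheme are KF's. The bidilated regularizer is due to Liu et al. (2024).

Our first inequality is a regularized performance difference lemma (Kakade and Langford, 2002). In EFGs it corresponds to the regret decompositions of Zinkevich et al. (2007), Farina et al. (2019) and Liu et al. (2024). Its abstract form is a quantitative version of invexity (Hanson, 1981). Comparing a proximal step with a short move toward the optimum is also how Zhang et al. (2020) and Fatkhullin et al. (2023) treat hidden convex minimization.

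Our potential is that of Yang et al. (2020), with weight $1$ in place of $1/10$. Their analysis, its constrained extension by Kalogiannis et al. (2025), and KF all use smoothness of the best-response value. So does the simplified analysis of Tapia-Riera et al. (2026), which assumes strong concavity. Rankawat et al. (2026) use a surrogate of the duality gap to design a different, unconstrained algorithm.

What we add is the explicit direction, including its feasibility under the softmax constraints, and the direct one-round estimate.

| Step | KF | This paper |
|---|---|---|
| Curvature | Weighted strong convexity in the sequence form; Lipschitz inverse of the sequence-form map | A telescoping sum, (7) |
| Softmax | Spectrum of the Jacobian; subdifferential chain rule | An explicit direction |
| Progress of a step | Kurdyka-Łojasiewicz inequality, Moreau envelope, pPŁ, three-point lemmas | One comparison point |
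| Coupling of the players | Lipschitz best responses; Danskin's theorem; smoothness and pPŁ of the best-response value | One mixed difference, (10) |

Table 1: Ingredients of the two proofs.

## 2 Preliminaries

### 2.1 Imperfect-Information Extensive-Form Games

Fix a finite two-player zero-sum game with perfect recall and $n\ge2$ nodes, leaves included. At a leaf, player 1 pays player 2 an amount $r\in[0,1]$. Let $\mu>0$ be the smallest product of chance probabilities along a path from the root. This is KF's $\min_h\mu_c(h)$.

A *policy* assigns an action distribution $\pi_s$ to each information set (infoset) $s$ of its player. A *sequence* is the list, possibly empty, of one player's infoset-action pairs along a path from the root. By perfect recall, all nodes of $s$ are reached by the same sequence of the owner of $s$. The infosets on that sequence *precede* $s$. The number $n$ bounds the depth, the number of actions at an infoset, and the number of sequences of either player.

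With $V$ the expected payment, define

$$\operatorname{Expl}(\pi_1,\pi_2):=\max_{\pi_2'}V(\pi_1,\pi_2')-\min_{\pi_1'}V(\pi_1',\pi_2).$$

A profile with $\operatorname{Expl}\le\epsilon$ is an $\epsilon$-Nash equilibrium.

**Exploration.** Before an episode, each player independently, with probability $\gamma$, draws one of its sequences uniformly at random. At infosets on that sequence it plays the prescribed action. All its other moves are *free*, meaning that they are sampled from its policy. Let $V_\gamma$ be the resulting expected payment.

**The bidilated regularizer.** Let $\psi(p)$ be $\frac12\|p\|^2$ or $\sum_ap_a\log p_a$. Both are 1-strongly convex on the simplex in the Euclidean norm. Fix weights $w_s\in[1,W]$. KF's weights have $W=\Theta(2^D)$ for a tree of depth $D$. The regularized loss of an episode is

$$\ell:=r+\tau\sum_{\text{free moves of 1}}w_s\psi(\pi_s)-\tau\sum_{\text{free moves of 2}}w_s\psi(\pi_s),$$

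where $s$ is the infoset of the move. Its expectation is the objective

$$f:=\mathbb E[\ell]=V_\gamma+\tau\mathcal R_1-\tau\mathcal R_2.$$

Prescribed moves carry no regularization term. KF leave this point implicit, and we follow their convention that exploratory moves contribute no gradient (their Appendix F).

### 2.2 Policies and Updates

Throughout, $0<\gamma\le1$, $0<\zeta\le n^{-3}$ and $0<\tau\le1/(4Wn^2)$. Here $\zeta$ is the truncation level, which KF call $\varepsilon$. The players have parameters $x\in X$ and $y\in Y$, with one block per infoset. We describe $X$; the set $Y$ is analogous.

- *Direct parametrization:* $\pi_s=x_s$, a distribution with all entries at least $\zeta$.
- *Softmax parametrization:* $\pi_s(a)\propto\exp(x_{s,a})$, where $\sum_ax_{s,a}=0$ and $|x_{s,a}-x_{s,b}|\le2R:=\log\frac1{n\zeta}$ for all $a,b$.

In both cases $X$ is convex and compact, and all action probabilities are at least $\zeta$. Every policy whose entries are at least $n\zeta$ is represented.

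Differences of parameters are *centered*: each block sums to zero. We take all gradients and matrix inequalities in this subspace, which does not affect the updates.

The REINFORCE estimator (Williams, 1992) is

$$\hat g:=\ell\sum_{\text{free moves }(s,a)}\nabla\log\pi_s(a)+\nabla\ell .$$

Let $g_t$ and $g_t'$ estimate $\nabla_xf(x_t,y_t)$ and $\nabla_yf(x_{t+1},y_t)$ by averaging the relevant part of $\hat g$ over $B$ fresh episodes. From any starting point, all three methods iterate

$$\begin{aligned}
x_{t+1}&=\arg\min_{x\in X}\ \langle g_t,x\rangle+\tfrac1{2\eta_x}\|x-x_t\|^2_{\mathbf M_t},\\
y_{t+1}&=\arg\min_{y\in Y}\ -\langle g'_t,y\rangle+\tfrac1{2\eta_y}\|y-y_t\|^2_{\mathbf M'_t}.
\end{aligned}\tag{1}$$

Table 2 specifies the methods and defines two constants, $\omega$ and $\lambda$. We write $\kappa:=\gamma/n$.

| Method | Parametrization | $\psi$ | $\mathbf M_t,\mathbf M_t'$ | $\omega$ | $\lambda$ |
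|---|---|---|---|---|---|
| Alt-RegPG | direct | Euclidean | identity | $1$ | $1$ |
| Alt-EntRegPG | softmax | entropic | identity | $\zeta$ | $1$ |
| Alt-RegNPG | softmax | entropic | Fisher | $\zeta$ | $\kappa^2\mu\zeta$ |

Table 2: The three methods of KF.

The Fisher matrix is evaluated at the current profile. Its blocks are $\Pr[s\text{ is visited}]\,J(\pi_s)$, where $J(p):=\operatorname{diag}(p)-pp^\top$ is the Jacobian of softmax. Completing the square in (1) gives KF's projected form of each update.

### 2.3 Invexity

**Definition 1.** A differentiable function $F$ on a convex compact set $X$ is *$(\alpha,\beta)$-invex*, for $\alpha,\beta>0$, if for all $x,x'\in X$ there is a vector $u$ with $x+\alpha u\in X$ and

$$F(x')\ge F(x)+\langle\nabla F(x),u\rangle+\tfrac12\max\{\alpha\|u\|^2,\ \beta\|x'-x\|^2\}.\tag{2}$$

At a minimizer $\bar x$ the inner product is nonnegative, because $u$ is a feasible direction. Hence

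$$F(x')-\min F\ge\tfrac\beta2\|x'-\bar x\|^2.\tag{3}$$

## 3 Main Results

We state the effect of exploration, then the first inequality, then the convergence theorems. Appendices A to D contain the complete proofs.

### 3.1 The Effect of Exploration

**Lemma 3.1.** *The probability of a free move at $s$ factors as $d_s=m_so_s$. The factor $m_s\in[\kappa,1]$ depends only on the owner's policy at infosets preceding $s$. The factor $o_s\ge\kappa\mu$ does not depend on the owner's policy.*

### 3.2 Invexity of the Utilities

**Lemma 3.2.** *For all $x$ and $y$, the functions $f(\cdot,y)$ and $-f(x,\cdot)$ are $(\alpha,\beta)$-invex with*

$$\beta:=\tau\mu\kappa^2\omega^2,\qquad\alpha:=\kappa\beta.$$

*Moreover, the direction $u$ in (2) remains feasible up to the step length $\kappa\omega\ge\alpha$.*

### 3.3 Convergence of the Three Methods

Given $\epsilon\in(0,1]$, choose $\gamma,\zeta,\tau$ so that

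$$\gamma=n^3\zeta=4Wn^2\tau=\epsilon/16.\tag{4}$$

With $L:=13n^3$, set

$$\eta_y=\frac{\lambda}{4L},\qquad\eta_x=\frac{\lambda^2\alpha\beta}{128L^3},\qquad\theta=\frac{\eta_x\alpha}2,\qquad B=\Big\lceil\frac{300\,n^2\omega^2}{\zeta^2\theta^2\epsilon}\Big\rceil .\tag{5}$$

Below, $\mathsf{poly}$ denotes a polynomial in $n$, $W$ and $1/\mu$. The batch size $B$ is polynomial in these quantities and $1/\epsilon$. Exploitability is measured in the original game, against unrestricted deviations.

**Theorem 3.1** (Direct parametrization). *Alt-RegPG satisfies $\mathbb E\operatorname{Expl}(x_T,y_T)\le\epsilon$ for every $T\ge\mathsf{poly}\cdot\epsilon^{-11}\log(2/\epsilon)$.*

**Theorem 3.2** (Softmax parametrization). *Alt-EntRegPG satisfies $\mathbb E\operatorname{Expl}(x_T,y_T)\le\epsilon$ for every $T\ge\mathsf{poly}\cdot\epsilon^{-17}\log(2/\epsilon)$.*

**Theorem 3.3** (Natural policy gradient). *Alt-RegNPG, with sampled or exact gradients, satisfies $\mathbb E\operatorname{Expl}(x_T,y_T)\le\epsilon$ for every $T\ge\mathsf{poly}\cdot\epsilon^{-23}\log(2/\epsilon)$.*

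Taking $W=\Theta(2^D)$ recovers KF's theorems. Taking $W=1$ removes the factor $2^D$.

Like KF's proofs, these theorems use unbiased gradients of a common zero-sum objective. KF's main text describes the estimates of the first two methods as containing only the updating player's regularizer. Such estimates are biased for $f$. Appendix E proves the polynomial guarantee for that version too, with larger exponents.

**Proposition 3.1.** *Suppose that in Alt-RegPG or Alt-EntRegPG each player deletes the opponent's regularization terms from $\ell$. For suitable $\tau$, stepsizes and $B$, we have $\mathbb E\operatorname{Expl}(x_T,y_T)\le\epsilon$ for every $T\ge T_0$. Both $T_0$ and $B$ are polynomial in $1/\epsilon$, $n$, $W$ and $1/\mu$.*

## 4 Discussion

**Conclusion.** Apart from routine bounds, the game enters the proof only through inequality (2). The parametrization affects the constant $\omega$, and the preconditioner affects the constant $\lambda$. This is why one argument covers all three methods.

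**Future directions.** The exponents remain large, and we have not optimized them. As in KF's formal statements, the bounds depend on $1/\mu$. It would be useful to remove this dependence, and to dispense with mini-batches.

# Appendix

The players' suboptimalities and the duality gap of $f$ are

$$G_1(x,y):=f(x,y)-\min_Xf(\cdot,y),\qquad G_2(x,y):=\max_Yf(x,\cdot)-f(x,y),\qquad G:=G_1+G_2.$$

## A Exploration, Continuity and Estimators

*Proof of Lemma 3.1.* Chance and the two players randomize independently. The probability of a free move at a node $h\in s$ is therefore a product of three factors.

The owner's factor $m_s$ is the probability that it plays the sequence leading to $s$ and has no prescription at $s$. By perfect recall, this factor is the same for all $h\in s$ and involves only infosets preceding $s$. Let $o_s$ be the sum over $h\in s$ of the product of the other two factors.

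With probability at least $\kappa$, a player draws exactly its own sequence leading to $h$. So each player's factor is at least $\kappa$. The factor of chance is at least $\mu$. ∎

**Lemma A.1.** *For each of the three methods:*

1. *$|f|\le2$, and $\nabla f$ is $L$-Lipschitz on $X\times Y$.*
2. *$\mathbb E\hat g=\nabla f$ and $\|\hat g\|\le5n\omega/\zeta$.*
3. *The matrices in (1) satisfy $\lambda I\preceq\mathbf M\preceq I$.*
4. *$\operatorname{Expl}\le G+4\gamma+2n^3\zeta+8Wn^2\tau$.*

*Proof.* **1.** Let dots denote derivatives along a centered unit vector. Write $p=\pi_s$, let $v$ be the corresponding block of that vector, and put $\bar v=\langle p,v\rangle$.

In the direct case $|\dot p_a|\le1$ and $\ddot p_a=0$, and $|\psi|,|\dot\psi|,|\ddot\psi|\le1$. For softmax,

$$\dot p_a=p_a(v_a-\bar v),\qquad\ddot p_a=p_a\big((v_a-\bar v)^2-\operatorname{Var}_p(v)\big),$$

so $|\dot p_a|\le2p_a$ and $|\ddot p_a|\le4p_a$. Also $\dot\psi=\sum_a\dot p_a\log p_a$ and $\ddot\psi=\sum_a(\ddot p_a\log p_a+\dot p_a^2/p_a)$. Hence $|\psi|,|\dot\psi|,|\ddot\psi|\le4(1+\log n)\le4n$.

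In both cases $|\ell-r|,|\dot\ell|,|\ddot\ell|\le4Wn^2\tau\le1$, and so $|\ell|\le2$.

Given the exploration draws, the probability of a leaf is a constant in $[0,1]$ times at most $n$ policy entries. Its first two derivatives are bounded by $2n$ and $4n^2$. Summing over leaves and averaging over draws gives $|\ddot f|\le n(8n^2+4n+1)\le L$.

**2.** Unbiasedness is the product rule applied to the same finite sum. Since $|\dot p_a/p_a|\le2\omega/\zeta$, we have $\|\hat g\|\le4n\omega/\zeta+1\le5n\omega/\zeta$.

**3.** For centered $v$, the quantity $v^\top J(p)v=\sum_ap_a(v_a-\bar v)^2$ lies between $\zeta\|v\|^2$ and $\|v\|^2$. Visit probabilities lie in $[\kappa^2\mu,1]$ by Lemma 3.1.

**4.** Some player explores with probability at most $2\gamma$, so $|f-V|\le2\gamma+4Wn^2\tau$. Given any deviation, mix each of its blocks with the uniform distribution, giving the latter weight $n^2\zeta$. The result has entries at least $n\zeta$, so it is represented. By a union bound over moves, the mixing changes $V$ by at most $n^3\zeta$. Apply both estimates to each of the two terms of $\operatorname{Expl}$. ∎

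## B The First Inequality

*Proof of Lemma 3.2.* We treat $f(\cdot,y)$; the argument for $-f(x,\cdot)$ is the same. Let $\pi,\pi'$ be the policies of $x,x'$, and put $\Delta_s=\pi'_s-\pi_s$. Primes mark quantities evaluated under $\pi'$.

**One infoset at a time.** Let $Q_s(a)$ be the expected sum of the terms of $\ell$ incurred after a free move $a$ at $s$. Given such a move, the law of the current node and of the opponent's exploration draw does not depend on $\pi$, because the common factor $m_s$ cancels. All later moves of player 1 are free, since a drawn sequence containing a later infoset would also contain $s$. So $Q_s$ depends on $\pi$ only at infosets that $s$ precedes.

The block $\pi_s$ is used only at a free move at $s$, which occurs at most once per episode. As a function of this block alone,

$$f=\text{const}+d_s\big(\langle Q_s,\pi_s\rangle+\tau w_s\psi(\pi_s)\big).\tag{6}$$

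Now switch the blocks from $\pi$ to $\pi'$ one at a time, predecessors first. When $s$ is switched, $d_s$ already has its new value $d_s'$, while $Q_s$ still has its old value. Put $\rho_s:=d'_s/d_s=m'_s/m_s$. Telescoping, and then using strong convexity of $\psi$ and the gradient of (6), gives

$$\begin{aligned}
f(\pi')-f(\pi)&=\sum_sd'_s\Big(\langle Q_s,\Delta_s\rangle+\tau w_s\big(\psi(\pi'_s)-\psi(\pi_s)\big)\Big)\\
&\ge\sum_s\langle\nabla_{\pi_s}f(\pi),\rho_s\Delta_s\rangle+\frac\tau2\sum_sd'_s\|\Delta_s\|^2 .
\end{aligned}\tag{7}$$

Lemma 3.1 gives $\kappa\rho_s\le m'_s\le1$ and $m_s'\ge\kappa$. Therefore

$$d'_s\ge\kappa\mu m'_s\ge\max\{\kappa^3\mu\rho_s^2,\ \kappa^2\mu\}.$$

**The direction.** By (7) and the chain rule, it remains to find a centered $u$ such that:

- (a) the derivative of $\pi_s$ along $u_s$ is $\rho_s\Delta_s$;
- (b) $\omega\|u_s\|\le\rho_s\|\Delta_s\|$ and $\omega\|x'_s-x_s\|\le\|\Delta_s\|$;
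- (c) $x+\kappa\omega u\in X$.

In the direct case take $u_s=\rho_s\Delta_s$. Properties (a) and (b) are immediate, and (c) holds because $\kappa\rho_s\le1$.

For softmax, let $q_a=\pi'_s(a)/\pi_s(a)\le1/\zeta$, and let $u_s$ be $\rho_s(q-\mathbf 1)$ with its mean subtracted. Property (a) holds because $J(\pi_s)q=\Delta_s$ and $J(\pi_s)\mathbf 1=0$.

Next, $x'_s-x_s$ is $\log q$ with its mean subtracted. Both $|q_a-1|$ and $|\log q_a|$ are at most $|\Delta_s(a)|/\zeta$, and subtracting the mean does not increase the norm. This gives (b).

For (c), fix two actions $a,b$. By the mean value theorem, $q_a-q_b=\xi(\log q_a-\log q_b)$ for some $\xi\in(0,1/\zeta]$. Thus $z=x+\kappa\zeta u$ satisfies

$$z_{s,a}-z_{s,b}=(1-t)(x_{s,a}-x_{s,b})+t(x'_{s,a}-x'_{s,b}),\qquad t=\kappa\rho_s\zeta\xi\in[0,1].$$

The right side lies in $[-2R,2R]$, so $z\in X$. ∎

## C The Second Inequality

In this section $\alpha,\beta,\lambda\in(0,1]$ and $L\ge1$ are arbitrary, and all metrics satisfy $\lambda I\preceq\mathbf M\preceq I$.

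**Lemma C.1** (One step). *Let $F$ be $(\alpha,\beta)$-invex with $L$-Lipschitz gradient, and let $\eta\le\lambda/(4L)$. For $g=\nabla F(x)+e$, let $x^+$ minimize $\langle g,z\rangle+\frac1{2\eta}\|z-x\|_{\mathbf M}^2$ over $z\in X$. Then*

$$F(x^+)\le F(x)-\frac{\eta\alpha}2\big(F(x)-\min F\big)-\frac\lambda{4\eta}\|x^+-x\|^2+\frac{3\eta}\lambda\|e\|^2.$$

*Proof.* Take $u$ from (2), with $x'$ a minimizer. Put $v=x^+-x$ and $t=\eta\alpha/2\le\alpha$. Compare $x^+$ with the feasible point $x+tu$, and use $t\langle e,u\rangle\le\frac{t^2}{2\eta}\|u\|^2+\frac\eta2\|e\|^2$:

$$\langle g,v\rangle+\frac\lambda{2\eta}\|v\|^2\le t\Big(\langle\nabla F(x),u\rangle+\frac\alpha2\|u\|^2\Big)+\frac\eta2\|e\|^2\le-t\big(F(x)-\min F\big)+\frac\eta2\|e\|^2.$$

By smoothness, $\frac L2\le\frac\lambda{8\eta}$ and Young's inequality,

$$F(x^+)-F(x)\le\langle g,v\rangle-\langle e,v\rangle+\frac L2\|v\|^2\le\langle g,v\rangle+\frac\lambda{4\eta}\|v\|^2+\frac{2\eta}\lambda\|e\|^2.$$

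Substitute the first bound into the second. ∎

**Theorem C.1.** *Let $f$ have $L$-Lipschitz gradient, and let all $f(\cdot,y)$ and $-f(x,\cdot)$ be $(\alpha,\beta)$-invex. Run (1) with $\eta_y=\lambda/(4L)$ and $\eta_x\le\lambda^2\alpha\beta/(128L^3)$. Suppose the gradient estimates have mean squared errors at most $\delta_x^2$ and $\delta_y^2$. Define*

$$P:=f+2G_2-\min_X\max_Yf,\qquad\theta:=\frac{\eta_x\alpha}2,\qquad N:=\frac3\lambda(\eta_x\delta_x^2+\eta_y\delta_y^2),$$

*and write $P_t=P(x_t,y_t)$. Then $0\le P\le2G$, and for every $t$,*

$$\mathbb EP_t\le\exp(-\theta t/2)P_0+\frac{2N}\theta,\qquad\mathbb EG(x_t,y_t)\le\frac{\mathbb EP_t+N}\theta.\tag{8}$$

*Proof.* The bounds $0\le P\le2G$ follow from $f-G_1\le\min_X\max_Yf\le f+G_2$.

Consider a round $(x,y)\to(x^+,y^+)$ with gradient errors $e_x,e_y$. Put $c=\eta_y\alpha/8$, $v=x^+-x$ and $G_2^+=G_2(x^+,y)$. Quantities without arguments are evaluated at $(x,y)$.

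With $x^+$ fixed, $P$ falls by exactly the amount that $f$ rises. Applying Lemma C.1 to each player therefore gives

$$P(x^+,y^+)-P\le-\theta G_1-\frac\lambda{4\eta_x}\|v\|^2+(2-4c)G_2^+-2G_2+\frac3\lambda\big(\eta_x\|e_x\|^2+\eta_y\|e_y\|^2\big).\tag{9}$$

Let $\bar y$ maximize $f(x^+,\cdot)$. The function $f(x^+,\cdot)-f(x,\cdot)$ is $L\|v\|$-Lipschitz, and $\frac\beta2\|\bar y-y\|^2\le G_2^+$ by (3). With Young's inequality,

$$G_2^+\le f(x,\bar y)-f(x,y)+L\|v\|\,\|\bar y-y\|\le G_2+cG_2^++\frac{L^2}{2c\beta}\|v\|^2.\tag{10}$$

It follows that

$$(2-4c)G_2^+\le2(1-c)^2G_2^+\le2(1-c)G_2+\frac{L^2}{c\beta}\|v\|^2.$$

The stepsizes satisfy $\frac{L^2}{c\beta}\le\frac\lambda{4\eta_x}$ and $\theta\le2c$. Substituting into (9) and taking expectations yields

$$\mathbb EP_{t+1}\le\mathbb EP_t-\theta\,\mathbb EG(x_t,y_t)+N.$$

Using $G\ge P/2$ gives the first bound in (8). Using $P_{t+1}\ge0$ gives the second. ∎

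## D Convergence Analysis

*Proof of Theorems 3.1 to 3.3.* By Lemmas 3.2 and A.1, Theorem C.1 applies with $P_0\le8$ and

$$\delta_x^2=\delta_y^2=\frac{25n^2\omega^2}{\zeta^2B}\le\frac{\theta^2\epsilon}{12}.$$

Since $\frac3\lambda(\eta_x+\eta_y)\le1$, we have $N\le\theta^2\epsilon/12$. By (8),

$$\mathbb EG(x_T,y_T)\le\frac8\theta\exp(-\theta T/2)+\frac{3N}{\theta^2}\le\frac\epsilon2\qquad\text{for all }T\ge\frac2\theta\log\frac{32}{\theta\epsilon}.$$

Part 4 of Lemma A.1 and the tuning (4) give $\operatorname{Expl}\le G+\epsilon/2$. Hence $\mathbb E\operatorname{Expl}(x_T,y_T)\le\epsilon$.

It remains to count powers of $\epsilon$. From (5),

$$\theta=\frac{\lambda^2\tau^3\mu^3\kappa^8\omega^6}{256L^3}.$$

Each of $\tau,\kappa,\zeta$ equals $\epsilon/\mathsf{poly}$. The three rows of Table 2 thus give $1/\theta=\mathsf{poly}\cdot\epsilon^{-k}$ with $k=11$, $17$ and $23$. ∎

**Remark 1** (High probability). Add $\frac2\theta\log\frac1p$ iterations and multiply $B$ by $1/p$. Then $\mathbb EG\le p\epsilon/2$. By Markov's inequality, $\operatorname{Expl}\le\epsilon$ with probability at least $1-p$.

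**Remark 2** (The regularized equilibrium). With exact gradients $G(x_t,y_t)\to0$, so by compactness $f$ has a saddle point $(x^\star,y^\star)$. By (3),

$$\tfrac\beta2\big(\|x-x^\star\|^2+\|y-y^\star\|^2\big)\le f(x,y^\star)-f(x^\star,y)\le G(x,y).$$

The saddle point is therefore unique, and (8) also bounds the distance of the last iterate from it.

**Remark 3** (Batch sizes). KF's statements ask only for polynomial batches. Their proofs for the first two methods compute batches of order $\epsilon^{-14}$ and $\epsilon^{-19}$, which make the potential $O(\epsilon)$. For that criterion, (8) needs order $\epsilon^{-14}$ and $\epsilon^{-18}$. The additional factor $1/\theta$ in (5) pays for passing from the potential to the duality gap.

## E Players Who Use Only Their Own Regularizer

This section is not needed for Theorems 3.1 to 3.3. It uses one outside result (Danskin, 1967): if $F$ is continuously differentiable and $F(x,\cdot)$ has a unique maximizer $\bar y$ on a compact set $Y$, then $\max_{y\in Y}F(\cdot,y)$ is differentiable at $x$, with gradient $\nabla_xF(x,\bar y)$.

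*Proof of Proposition 3.1.* Keep $\gamma$ and $\zeta$ as in (4). Here $O(\cdot)$ hides polynomials in $1/\epsilon,n,W,1/\mu$ that do not depend on $\tau$. We take $\tau$ to be the reciprocal of a sufficiently large such polynomial. Note that $1/\alpha$ and $1/\beta$ are $O(1/\tau)$.

**An auxiliary objective.** Define $G_1,G_2,G,P$ from

$$\tilde f(x,y):=V_\gamma(x,y)-\tau\mathcal R_2(x,y)+\tau\mathcal R_1(x,y_0).$$

Lemma 3.2 holds for $\tilde f$. For player 2 the last term is constant. For player 1, derive (7) separately for the first two terms, which give no quadratic part, and for the last term. The two results add, because $\rho_s$ does not depend on the opponent. The same splitting gives the smoothness bound of Lemma A.1 with $L=26n^3$, and its part 4 with the $\tau$ term doubled.

Set $\eta_y=1/(4L)$, $\eta:=\eta_x=\tau^4$ and $B=\lceil\tau^{-6}\rceil$, and let $T\ge2\tau^{-6}$. As estimates of the gradient of $\tilde f$, those of player 2 are unbiased and those of player 1 have bias $O(\tau)$. So Theorem C.1 applies with $\delta_x^2=O(\tau^2)$ and $\delta_y^2=O(\tau^6)$. Then $N=O(\tau^6)$ and $1/\theta=O(\tau^{-5})$, which gives

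$$\mathbb EP_t=O(\tau)\qquad\text{for }t\ge\tau^{-6}.$$

**Player 2 tracks the best response.** The function $G_2$ is $O(1)$-Lipschitz, and $\|x_{t+1}-x_t\|=O(\eta)$. Lemma C.1 therefore gives

$$\mathbb EG_2(x_{t+1},y_{t+1})\le(1-\eta_y\alpha/2)\,\mathbb EG_2(x_t,y_t)+O(\tau^4).$$

Hence $\mathbb EG_2(x_t,y_t)=O(\tau^3)$ for $t\ge\tau^{-6}$. By (3), the best response $\bar y(x)$ is unique, and $\mathbb E\|y_t-\bar y(x_t)\|=O(\tau)$ for these $t$.

**Player 1 nearly performs gradient descent.** Adding (3) at $x$ and at $x'$ gives

$$\beta\|\bar y(x)-\bar y(x')\|^2\le L\|x-x'\|\,\|\bar y(x)-\bar y(x')\|.$$

By Danskin's theorem, $\Phi(x):=\max_y\tilde f(x,y)$ thus has an $O(1/\tau)$-Lipschitz gradient. Also $\Phi+\frac L2\|\cdot\|^2$ is convex on $X$, being a maximum of convex functions. So the map $\Psi(x):=\operatorname{Proj}_X(x-\eta\nabla\Phi(x))$ has Lipschitz constant at most

$$\big(1+2L\eta+O(\eta^2/\tau^2)\big)^{1/2}\le1+2L\eta.$$

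The tracking bound gives $\mathbb E\|x_{t+1}-\Psi(x_t)\|=O(\eta\tau)$ for $t\ge\tau^{-6}$.

**The final window.** Put $\nu=\tau^{1/3}$ and $K=\lceil\nu/\eta\rceil$, so that $(1+2L\eta)^K\le2$ and $T-K\ge\tau^{-6}$. Let $z_k=\Psi^k(x_{T-K})$. Accumulating the errors gives $\mathbb E\|x_T-z_K\|=O(\nu\tau)$.

By the descent lemma, step $k$ lowers $\Phi$ by at least $\|z_{k+1}-z_k\|^2/(2\eta)$. The total decrease is at most $\Phi(x_{T-K})-\min\Phi\le P_{T-K}$. Moreover, $\|z_{K+1}-z_K\|\le2\|z_{k+1}-z_k\|$ for all $k\le K$. Therefore

$$\frac{\mathbb E\|z_{K+1}-z_K\|}\eta\le\Big(\frac{8\,\mathbb EP_{T-K}}{K\eta}\Big)^{1/2}=O(\nu).$$

Let $\phi(x):=\max_{x'\in X}\langle\nabla\Phi(x),x-x'\rangle$. The optimality condition of the projection gives $\phi(x)=O(\|\Psi(x)-x\|/\eta)$, so $\mathbb E\phi(z_K)=O(\nu)$. Since $\phi$ is $O(1/\tau)$-Lipschitz, also $\mathbb E\phi(x_T)=O(\nu)$.

Finally, (2) with the feasible step length $\kappa\omega$ of Lemma 3.2 gives

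$$\kappa\omega\,G_1(x_T,y_T)\le\phi(x_T)+O(\|y_T-\bar y(x_T)\|).$$

Thus $\mathbb EG(x_T,y_T)=O(\tau^{1/3})$, which is at most $\epsilon/2$ by the choice of $\tau$. That choice also ensures $\operatorname{Expl}\le G+\epsilon/2$, which completes the proof. ∎
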